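\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\Ln}{Ln}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}
\newcommand{\loss}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{\Large\bfseries A Short Proof of the Tight Generalization Bound for AdaBoost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a simpler proof of H{\o}gsgaard's theorem that AdaBoost has generalization error $O\big(\frac{d\ln(n\gamma^2/d)}{n\gamma^2}+\frac{\ln(1/\delta)}{n}\big)$ with probability $1-\delta$, when trained on $n$ examples using a weak learner with advantage $\gamma$ and a class of VC-dimension $d$. We replace the ghost-sample analysis behind the underlying margin bound by one application of the binomial theorem and one of Markov's inequality. We also prove the required Rademacher estimate without covering numbers or chaining. As a result, Sauer's lemma is the only fact from learning theory that we assume.
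\end{abstract}

\section{Introduction}

A weak learner is required to do only a little better than a coin toss, but it must do so however the training examples are weighted. Precisely, $\cW$ is an empirical $\gamma$-weak learner for a sample $S=((x_1,y_1),\ldots,(x_n,y_n))$ and a class $\cH\subseteq\{-1,+1\}^{\cX}$ if it answers every distribution $D$ on the examples with some $h\in\cH$ satisfying
\[
\sum_{i:\,h(x_i)\ne y_i}D(i)\le\frac12-\gamma .
\]
Schapire~\cite{Schapire} showed that weak learners can be boosted to arbitrary accuracy, settling a question of Kearns and Valiant~\cite{KV}. The classical method for doing this is AdaBoost (Algorithm~\ref{alg:ada}), due to Freund and Schapire~\cite{FS}, which returns a weighted majority vote of weak hypotheses. H{\o}gsgaard~\cite{Hog} recently proved the following guarantee for it (Theorem~\ref{thm:ada} is the formal statement):
\begin{quote}
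Given $n$ i.i.d.\ examples and an empirical $\gamma$-weak learner over a class of VC-dimension $d$, AdaBoost with any $T\ge\ln(n)/\gamma^2$ rounds has, with probability at least $1-\delta$, generalization error
\[
O\left(\frac{d\ln(n\gamma^2/d)}{n\gamma^2}+\frac{\ln(1/\delta)}{n}\right).
\]
\end{quote}
An earlier lower bound~\cite{HLR} shows, in its range of parameters, that this cannot be improved. This paper gives a simpler proof of the upper bound and of the margin bound from which it is derived, both at full strength.

The proof in~\cite{Hog} fixes a target error $\varepsilon$ and draws a ghost sample of size $\lfloor\varepsilon n/2\rfloor$. It then pools the two samples, splits them again at random, and weighs the number of possible ghost sets against a binomial coefficient and a power of $\varepsilon$. We instead consider all subsets of the training sample at once. Let $\cA_S$ consist of the subsets on which some voting function has nonpositive margin while having margin above $\gamma$ on the remaining examples. Summing over subsets with the binomial theorem gives, in the notation of Section~\ref{sec:setup},
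\[
\E\sup_{g:\ \loss_S^\gamma(g)=0}\bigl(1+\loss_P^0(g)\bigr)^n\le\E|\cA_S| ,
\]
where an empty supremum is $0$. The margin bound is then read off from Markov's inequality. There is no pooled sample, no random split, and no parameter to tune.

To bound $|\cA_S|$ we follow~\cite{Hog}, using Sauer's lemma and the textbook Rademacher bound for VC-classes. Granting these two facts, as~\cite{Hog} does, the whole proof of the margin bound is the half page in Section~\ref{sec:margin}. The Rademacher bound is usually obtained from a covering-number estimate and Dudley's chaining. Our second simplification, in Section~\ref{sec:rad}, derives it directly from Sauer's lemma by a recurrence.

\begin{algorithm}[H]
\caption{AdaBoost \cite{FS,SF}}\label{alg:ada}
\begin{algorithmic}[1]
\State $D_1(i)\gets1/n$ for $i=1,\ldots,n$
\For{$t=1,\ldots,T$}
\State $h_t\gets\cW(D_t)$ and $\epsilon_t\gets\sum_{i:\,h_t(x_i)\ne y_i}D_t(i)$
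\State $\alpha_t\gets\frac12\ln\bigl((1-\epsilon_t)/\epsilon_t\bigr)$
\State $D_{t+1}(i)\gets D_t(i)e^{-\alpha_ty_ih_t(x_i)}/Z_t$, with $Z_t$ the normalizing factor
\EndFor
\State \Return $H=\sign(g)$, where $g=\sum_t\alpha_th_t\big/\sum_t\alpha_t$
\end{algorithmic}
\end{algorithm}
\noindent If some $\epsilon_t$ is $0$, so that $\alpha_t$ is infinite, we use the usual convention of stopping with $g=h_t$.

\section{Related Work}

Margin bounds for voting classifiers originate with~\cite{SFBL}, and their analysis through Rademacher complexity with~\cite{KP}. For AdaBoost, the bound of~\cite{HL} came within a squared doubly logarithmic factor of the lower bound of~\cite{HLR}, and \cite{Hog} closed the gap. The last of these is the work closest to ours, and we take two ideas from it. One is to ask that \emph{every} freshly drawn example be a mistake. The other is to bound the VC-dimension of the resulting index sets by a Rademacher average. What we add is the summation over all subsets, which takes the place of the double-sampling scheme of~\cite{VC,BEHW}.

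Counting only those patterns that avoid the margin region also underlies the $\varepsilon$-net theorem for partial concept classes in~\cite{BCT}. Bounds of order $d/\gamma^2$ on shattering by convex hulls appear in~\cite{MV,CLZ}. The proof in~\cite{CLZ}, like that in~\cite{Hog}, invokes the Rademacher bound obtained from chaining and covering numbers~\cite{Dudley,Haussler}; see~\cite[Section~8.3]{Vershynin} for an exposition. Our proof of that classical bound combines two known devices. The first is Lindeberg's replacement method applied to a smoothed maximum~\cite{Chatterjee}, which has been used before to compare sparse and dense random models~\cite{KM}. The second is repeated subsampling, familiar from constructions of $\varepsilon$-approximations~\cite{MWW,CM}.

\section{Setup and Notation}\label{sec:setup}

We keep the notation of~\cite{Hog}. A \emph{voting function} is a member of the convex hull $\conv(\cH)$ of a class $\cH\subseteq\{-1,+1\}^{\cX}$, and its \emph{margin} on an example $(x,y)$ is $yg(x)$. For a distribution $P$ on $\cX\times\{-1,+1\}$ and a sample $S=((x_i,y_i))_{i=1}^n$, put
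\[
\loss_P(H)=\p(H(X)\ne Y),\qquad
\loss_P^0(g)=\p(Yg(X)\le0),\qquad
\loss_S^\gamma(g)=\frac{|\{i:y_ig(x_i)\le\gamma\}|}{n},
\]
where $(X,Y)\sim P$. We write $[n]=\{1,\ldots,n\}$ and $\Ln(t)=\max\{1,\ln t\}$, and set $\sign(0)=1$. The letter $\sigma$ denotes a vector of signs, which are independent and uniform under $\E_\sigma$. As is customary in VC-theory, we assume that the events under consideration are measurable.

A family $\cF$ of subsets of $[k]$ \emph{shatters} $J$ if every subset of $J$ equals $I\cap J$ for some $I\in\cF$. Its VC-dimension is the largest size of a shattered set. The same terms apply to sign vectors and hypotheses, by identifying each with the set where it equals $-1$. Sauer's lemma~\cite{Sauer} says that a family of VC-dimension at most $r$ has at most $\sum_{i\le r}\binom ki$ members. We use it in the form
\begin{equation}\label{eq:sauer}
|\cF|\le\sum_{i\le r}\binom ki\le\lambda^{-r}(1+\lambda)^k\le\lambda^{-r}e^{\lambda k}
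\qquad\text{for all }0<\lambda\le1 .
\end{equation}

\section{Upper Bound on the Generalization Error of AdaBoost}

In this section we deduce the guarantee for AdaBoost from two statements about margins. The first is the margin bound of~\cite{Hog}, here with explicit constants. Section~\ref{sec:margin} contains its proof.

\begin{theorem}[Margin bound]\label{thm:margin}
Let $\cH$ have VC-dimension $d\ge1$, let $\gamma\in(0,1]$, $\delta\in(0,1)$ and $n\ge1$, and put $d_\gamma=6400\,d/\gamma^2$. For any distribution $P$, with probability at least $1-\delta$ over $S\sim P^n$, all $g\in\conv(\cH)$ with $\loss_S^\gamma(g)=0$ obey
\[
\loss_P^0(g)\le\frac{d_\gamma\Ln(en/d_\gamma)+\ln(1/\delta)}{n\ln2}.
\]
\end{theorem}

The second is the well-known fact that AdaBoost attains large margins~\cite{SFBL,SF}. Appendix~\ref{app:ada} gives a short proof.

\begin{lemma}[Margins of AdaBoost]\label{lem:ada}
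Let $n\ge2$, $\gamma\in(0,1/2)$ and $T\ge\ln(n)/\gamma^2$. If $\epsilon_t\le1/2-\gamma$ in each round of Algorithm~\ref{alg:ada}, then its voting function $g$ has $\loss_S^{\gamma/2}(g)=0$.
\end{lemma}

\begin{theorem}[Generalization error of AdaBoost]\label{thm:ada}
Let $\cH$ have VC-dimension $d\ge1$, let $\gamma\in(0,1/2)$, $\delta\in(0,1)$ and $n\ge2$, and let $P$ be any distribution on $\cX\times\{-1,+1\}$. Assume that $\cW$ takes values in $\cH$ and is an empirical $\gamma$-weak learner for each sample drawn from $P^n$. With probability at least $1-\delta$ over $S\sim P^n$, the output $H$ of AdaBoost after any $T\ge\ln(n)/\gamma^2$ rounds has
\[
\loss_P(H)=O\left(\frac{d\Ln(n\gamma^2/d)}{n\gamma^2}+\frac{\ln(1/\delta)}{n}\right).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ada}, $H=\sign(g)$ for some $g\in\conv(\cH)$ with $\loss_S^{\gamma/2}(g)=0$. Wherever $H$ errs, $g$ has nonpositive margin, so $\loss_P(H)\le\loss_P^0(g)$. Now use Theorem~\ref{thm:margin} with $\gamma/2$ in place of $\gamma$, noting that $d_{\gamma/2}=25600\,d/\gamma^2$ and $en/d_{\gamma/2}\le n\gamma^2/d$.
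\end{proof}

\section{Margin-Based Generalization Bound for Voting Classifiers}\label{sec:margin}

In this section we prove Theorem~\ref{thm:margin}. We first show that few subsets of a sample can be separated from the rest by a voting function, and then turn this count into an error bound. The count uses the following classical estimate, which we prove in Section~\ref{sec:rad}.

\begin{lemma}[Rademacher bound]\label{lem:rad}
If a nonempty set $V\subseteq\{-1,+1\}^k$ has VC-dimension at most $d$, where $d\ge1$, then $\E_\sigma\max_{v\in V}\sum_{i=1}^k\sigma_iv_i\le40\sqrt{dk}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
Call $I\subseteq[n]$ \emph{separable} in the sample $S$ if some $g\in\conv(\cH)$ has
\[
y_ig(x_i)\le0\quad\text{for all }i\in I,
\qquad
y_ig(x_i)>\gamma\quad\text{for all }i\notin I,
\]
and let $\cA_S$ be the family of separable sets.

Suppose that $\cA_S$ shatters a set $J$ of size $k$. Given $\sigma\in\{-1,+1\}^J$, take a separable $I$ with $I\cap J=\{i:\sigma_i=-1\}$, and let $g$ separate it. As $g$ is an average of members of $\cH$,
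\[
\max_{h\in\cH}\sum_{i\in J}\sigma_iy_ih(x_i)\ge\sum_{i\in J}\sigma_iy_ig(x_i)\ge\gamma\,|\{i\in J:\sigma_i=+1\}| .
\]
The vectors $(y_ih(x_i))_{i\in J}$ form a set of VC-dimension at most $d$. Averaging over $\sigma$ and using Lemma~\ref{lem:rad} therefore gives $40\sqrt{dk}\ge\gamma k/2$, that is, $k\le d_\gamma$. By~\eqref{eq:sauer} with $\lambda=\min\{1,d_\gamma/n\}$, every sample has
\[
|\cA_S|\le K:=\exp\bigl(d_\gamma\Ln(en/d_\gamma)\bigr).
\]

Now let $p_I(S)$ be the probability that $I$ is separable after the examples of $S$ indexed by $I$ are redrawn independently from $P$, and let $M(S)=\sum_{I\subseteq[n]}p_I(S)$. Redrawing preserves the law $P^n$, so
\[
\E M(S)=\sum_{I\subseteq[n]}\p(I\in\cA_S)=\E|\cA_S|\le K .
\]
On the other hand, fix any $S$ and any $g\in\conv(\cH)$ with $\loss_S^\gamma(g)=0$. This $g$ separates $I$ whenever its margin is nonpositive on all the redrawn examples, which happens with probability $\loss_P^0(g)^{|I|}$. Hence
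\[
M(S)\ge\sum_{I\subseteq[n]}\loss_P^0(g)^{|I|}=\bigl(1+\loss_P^0(g)\bigr)^n\ge2^{\,n\loss_P^0(g)},
\]
where we used $1+t\ge2^t$ on $[0,1]$. By Markov's inequality, $M(S)\le K/\delta$ with probability at least $1-\delta$. This event does not depend on $g$, and taking logarithms finishes the proof.
\end{proof}

\section{Rademacher Bound for VC-Classes Without Chaining}\label{sec:rad}

In this section we prove Lemma~\ref{lem:rad}; a reader content with the textbook bound may skip it. The idea is to replace each random sign by a variable that equals twice the sign with probability $1/4$ and is zero otherwise. This preserves the first three moments, so it hardly changes a smoothed maximum. The Rademacher sum on $k$ coordinates is thus at most twice the sum on about $k/4$ coordinates, plus a lower-order term, and such a recurrence grows like $\sqrt k$.

\begin{proof}[Proof of Lemma~\ref{lem:rad}]
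For $J\subseteq[k]$, let $V_J$ be the set of restrictions of members of $V$ to $J$, and let $R(J)=\E_\sigma\max_{v\in V}\sum_{i\in J}\sigma_iv_i$. Let $J'$ keep each element of $J$ independently with probability $1/4$. We claim that
\begin{equation}\label{eq:quarter}
R(J)\le2\,\E R(J')+\frac{\ln|V_J|}{a}+2a^3|J|\qquad\text{for all }0<a\le1 .
\end{equation}

For $z\in\mathbb R^J$, put $F(z)=\ln\sum_{v\in V_J}e^{\langle z,v\rangle}$, so that $0\le F(z)-\max_{v\in V_J}\langle z,v\rangle\le\ln|V_J|$. Fix all coordinates of $z$ except $z_i$. Since $e^{tv_i}=\cosh t+v_i\sinh t$, moving $z_i$ from $0$ to $t$ adds $\ln(\cosh t+m\sinh t)$ to $F$, for some $m\in[-1,1]$ not depending on $t$. Moving it to $t\sigma_i$ therefore adds, on average,
\[
\phi(t)=\tfrac12\ln\bigl(1+(1-m^2)\sinh^2t\bigr).
\]
Let $u=(1-m^2)\sinh^2a$, and note that $u^2\le(a\sinh1)^4\le2a^4$. From $\sinh2a\ge2\sinh a$ and $x-x^2/2\le\ln(1+x)\le x$ for $x\ge0$, we get
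\[
\tfrac14\phi(2a)\ge\tfrac18\ln(1+4u)\ge\tfrac u2-u^2\ge\phi(a)-2a^4 .
\]
Start from $z=a\sigma$ and, one coordinate at a time, replace $a\sigma_i$ by $2a\sigma_i$ if $i\in J'$ and by $0$ otherwise, with $J'$ independent of $\sigma$. By the last display, applied conditionally on the other coordinates, each replacement lowers $\E F(z)$ by at most $2a^4$. At the start $\E F(z)\ge aR(J)$, and at the end $\E F(z)\le2a\,\E R(J')+\ln|V_J|$. This proves~\eqref{eq:quarter}.

It remains to iterate. If $k\le d$, then $R([k])\le k\le\sqrt{dk}$. Otherwise, choose the integer $s\ge1$ with $4^{s-1}d<k\le4^sd$. Put $J_s=[k]$, and obtain $J_{j-1}=(J_j)'$ for $j=s,\ldots,1$ by subsampling afresh each time. Then $\E|J_j|\le4^jd$, so~\eqref{eq:sauer} with $\lambda=4^{-j}$ gives $\E\ln|V_{J_j}|\le d(1+j\ln4)$. Taking $a=2^{-j/2}$ in~\eqref{eq:quarter} yields
\[
\E R(J_j)\le2\,\E R(J_{j-1})+2^{j/2}d\,(3+j\ln4).
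\]
Since $\E R(J_0)\le\E|J_0|\le d$, we conclude that
\[
R([k])\le2^sd\Bigl(1+\sum_{j\ge1}2^{-j/2}(3+j\ln4)\Bigr)\le20\cdot2^sd\le40\sqrt{dk},
\]
using $\sum_{j\ge1}2^{-j/2}=1+\sqrt2$ and $\sum_{j\ge1}j2^{-j/2}=4+3\sqrt2$.
\end{proof}

\appendix
\section{Calculation of the Margins of AdaBoost}\label{app:ada}

\begin{proof}[Proof of Lemma~\ref{lem:ada}]
If some $\epsilon_t=0$, then $g=h_t$ has margin $1$ on all of $S$, so assume that every $\epsilon_t$ is positive. The choice of $\alpha_t$ gives
\[
Z_t=2\sqrt{\epsilon_t(1-\epsilon_t)}=\frac1{\cosh\alpha_t},
\qquad
\alpha_t\ge\tanh\alpha_t=1-2\epsilon_t\ge2\gamma .
\]
Thus $A=\sum_t\alpha_t$ satisfies $\gamma A/2\ge\gamma^2T\ge\ln n$. Since $\tanh$ is concave on $[0,\infty)$,
\[
-\ln Z_t=\int_0^{\alpha_t}\tanh x\,dx\ge\frac{\alpha_t}2\tanh\alpha_t\ge\gamma\alpha_t .
\]
All $n\ge2$ weights stay positive, so each is below $1$. Unrolling the updates, we find for every $i$ that
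\[
0>\ln D_{T+1}(i)=-Ay_ig(x_i)-\ln n-\sum_t\ln Z_t\ge A\left(\frac\gamma2-y_ig(x_i)\right).
\]
Hence $y_ig(x_i)>\gamma/2$ for every $i$.
\end{proof}

\end{document}
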